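\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem*{mainthm}{Main Theorem}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathcal{E}}
\DeclareMathOperator{\supp}{supp}

\title{Fractional matchings and minimal lottery designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $L(n,k,p,2)$ be the least number of tickets of size $k$ that guarantees two matches when $p$ balls are drawn from $n$. We determine it for every $p\ge2$, every $k$ divisible by six and every $n$ with $k(p-1)\le n\le 7k(p-1)/3$. The proof uses no computer, and the case $k=p=6$ recovers the table of Cushing and Stewart. If there is a projective plane of order $q$ and $q(q+1)$ divides $k$, we also find exactly which $n\ge k(p-1)$ have $L(n,k,p,2)=(p-1)(q^2+q+1)$.
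\end{abstract}

\maketitle

\section{Introduction}

Suppose that $p$ balls are drawn from $n$, and that each ticket names $k$ of the balls. A collection of $j$ tickets is an \emph{$(n,k,p,2;j)$-lottery design} if every draw shares at least two balls with some ticket. The least possible $j$ is written $L(n,k,p,2)$. When $p=2$, every pair of balls must lie on a ticket, and one speaks of a \emph{covering design}.

Bate and van Rees \cite{BR} treated $L(n,6,6,2)$ for $n\le54$. Cushing and Stewart \cite{CS} repaired their argument and reached $n=70$ with the help of a constraint solver. We show that the resulting table is one instance of a formula which holds for all draw sizes, and which no ticket size can beat.

\begin{mainthm}
Let $k,p\ge2$ and $m=p-1$. Suppose that $km\le n\le 7km/3$, and put $N=\lceil 6n/k\rceil$. Let $\eta=1$ if
\[N=6m+1\qquad\text{or}\qquad \frac{7m}{3}-\frac{8}{15}<\frac nk\le\frac{7m}{3}-\frac12,\]
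and let $\eta=0$ otherwise. Then
\[L(n,k,p,2)\ \ge\ \max\left\{\left\lceil\frac{2N-9m}{3}\right\rceil,\ \left\lceil\frac{4N-21m}{5}\right\rceil\right\}+\eta,\]
with equality whenever $6$ divides $k$.
\end{mainthm}

The case $p=2$ is due to Mills \cite{Mills}, and the case $k=p=6$ is the result of \cite{CS}. The upper bounds are the easy part of the proof. They also extend the observation in \cite{CS} that five disjoint covering designs suffice for $32\le n\le70$.

\begin{cor}\label{cor}
If $6\mid k$ and $k(p-1)\le n\le 7k(p-1)/3$, then $L(n,k,p,2)$ is attained by a disjoint union of $p-1$ covering designs.
\end{cor}

For comparison, the general lower bound of F\"uredi, Sz\'ekely and Zubor \cite{FSZ} is the minimum of $\frac1k\sum a_i\lceil (a_i-1)/(k-1)\rceil$ over all partitions $n=a_1+\dots+a_{p-1}$. For $L(700,60,6,2)=35$ it gives at most $30$.

The range of the Main Theorem ends at $p-1$ disjoint blown-up Fano planes. Our second result treats projective planes of every order.

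\begin{thm}\label{planes}
Let $q,k,p\ge2$ be integers and let $n\ge k(p-1)$. Put $J=(p-1)(q^2+q+1)$, $y=(q+1)n/k$ and $L=L(n,k,p,2)$.
\begin{enumerate}
\item[(i)] We have $L\ge 2y-J$ and $L\ge\min\{y,\,2y-J+1\}$.
\item[(ii)] Suppose that a projective plane of order $q$ exists and that $q(q+1)\mid k$. Then $L=J$ if and only if $J-1<y\le J$. Moreover $L=J-1$ if $J-\frac32<y\le J-1$.
\item[(iii)] If $y=J$, then every $(n,k,p,2;J)$-lottery design is a disjoint union of $p-1$ projective planes of order $q$, each point being replaced by $k/(q+1)$ balls.
\end{enumerate}
\end{thm}

For $p=2$ such statements belong to the theory of coverings by few blocks, developed by Mills \cite{Mills}, Todorov \cite{Tod} and F\"uredi \cite{F90}; see also Horsley \cite{Hor}. The difficulty for larger $p$ is that a lottery design need not split into coverings.

\subsection*{The LP model}
As in \cite{F90}, we pass to the dual hypergraph. There a lottery design becomes a fractional matching of weight $n/k$ in a hypergraph with no $p$ disjoint edges. At an extreme point of the linear program we look for an edge whose neighbourhood is cheap to delete. This strategy comes from F\"uredi \cite{F81} and F\"uredi, Kahn and Seymour \cite{FKS}, and was developed by Chan and Lau \cite{CL} and Bansal and Harris \cite{BH}. It leads to the linear inequality in Proposition~\ref{linear}. That inequality is an instance of a conjecture from \cite{FKS}, and we prove it directly.

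Linear inequalities cannot give the Main Theorem, however. For example, $L(650,60,6,2)=31$ and $L(700,60,6,2)=35$. A bound linear in $n$ therefore gives at most $34$ at $n=681$, where the true value is $35$. The main new ingredient is Proposition~\ref{pairs}, which strengthens the linear inequality by one unit for each member of an independent set of balls of degree two. Such sets are also central to \cite{BR} and \cite{CS}, where they are found using Shannon's edge-colouring theorem. One number of tickets, $j=7m-2$, needs a further argument.

\begin{rmk}
The best-known value in \cite{CS} is $L(59,6,6,2)=27$, for the UK National Lottery. By Proposition~\ref{lines} below, $26$ tickets fail because $4\cdot59>5\cdot26+21\cdot5$.
\end{rmk}

\section{Definitions and notation}

Throughout, $k,p\ge2$, $m=p-1$ and $n\ge km$. We regard a design as a hypergraph $(X,\B)$ whose \emph{vertices} are the balls and whose \emph{blocks} are the tickets. Repeated blocks are allowed. The \emph{star} of a vertex is the set of blocks containing it, and its \emph{degree} is the size of its star. A set of vertices is \emph{independent} if no block contains two of them. The lottery condition says that independent sets have size at most $m$.

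To keep the dual objects distinct, we call a set $\E$ of non-empty subsets of a finite set a \emph{system}. Its members are \emph{edges}, and the elements of the ground set are \emph{nodes}. A \emph{$d$-edge} is an edge of size $d$. The largest number of pairwise disjoint edges is $\nu(\E)$. For a set $W$ of nodes, $\E-W$ consists of the edges disjoint from $W$.

A \emph{fractional matching} $x$ gives each edge a weight $x_f\ge0$ so that each node $a$ has \emph{load} $\sum_{f\ni a}x_f\le1$. Put
\[T=T(x)=\sum_f x_f,\qquad D=D(x)=\sum_f|f|\,x_f.\]
Since $D$ is the sum of the loads, it is at most the number of nodes. We call $x$ \emph{basic} if it is an extreme point of the polytope of fractional matchings. A basic $x$ has no more positive weights than there are nodes of load $1$, so
\begin{equation}\label{basic}|\supp x|\le D.\end{equation}
A subscript $W$ on a sum such as $T$ restricts it to the edges meeting $W$. Adding up the loads on an edge $f$ gives
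\begin{equation}\label{Tf}T_f\le |f|-(|f|-1)x_f.\end{equation}

Besides Hall's theorem and its deficiency form, we use four standard facts. A graph is \emph{factor-critical} if deleting any one node leaves a graph with a perfect matching.
\begin{enumerate}
\item[(F1)] (Gallai--Edmonds; see \cite[Thm.~2.2.3]{Die}.) Every graph $G$ has a set $Z$ of nodes such that all components of $G-Z$ are factor-critical and $Z$ can be matched into distinct components.
\item[(F2)] (Mendelsohn--Dulmage; see \cite{LP}.) Take a set of nodes on each side of a bipartite graph. If each is covered by some matching, then one matching covers both.
\item[(F3)] (See \cite{F81}.) A fractional matching in a graph $G$ has total weight at most $\frac32\nu(G)$.
\item[(F4)] (Motzkin--Straus \cite{MS}.) If $z_f\ge0$ for all $f\in\E$, then
\[\nu(\E)\sum_{f\cap f'\neq\emptyset}z_fz_{f'}\ge\Big(\sum_f z_f\Big)^2.\]
The sum on the left is over ordered pairs, including those with $f=f'$.
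\end{enumerate}

\section{Preliminaries}

\subsection{Upper bounds}\label{upper}
A disjoint union of $m$ covering designs is a lottery design, by the pigeonhole principle. Replacing each vertex of a covering design by $b$ vertices multiplies its order and block size by $b$; we call this \emph{blowing up}. A covering design with more than $k$ vertices can also be \emph{shrunk}, by deleting a vertex and refilling the affected blocks arbitrarily. Thus a disjoint union of $m$ covering designs on at least $n$ vertices yields one on exactly $n$ vertices, with the same number of blocks.

\subsection{Reduction to fractional matchings}
Suppose that an $(n,k,p,2;j)$-lottery design has $z$ vertices of degree zero. Its \emph{dual system} has the blocks as nodes and the non-empty stars as edges. Let $kx_f$ be the number of vertices with star $f$. Then $x$ is a fractional matching with $T=(n-z)/k$, and $\nu\le m-z$.

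\begin{lemma}\label{dual}
If there is an $(n,k,p,2;j)$-lottery design, then some system with $j$ nodes and $\nu\le m$ has a fractional matching with $T=n/k$.
\end{lemma}
\begin{proof}
We remove vertices of degree zero as in \cite{BR,CS}. Choose a design with $z$ minimal, and suppose that $u$ has degree zero. If all degrees are at most $1$, then $j+z\le m$ and $n=jk+z<km$, which is false. So some vertex $u'$ has degree at least $2$. Replace $u'$ by $u$ in one block.

Let $I$ be independent in the new design. If $u'\notin I$ or $u\in I$, then $I$ was independent before. Otherwise $(I\setminus\{u'\})\cup\{u\}$ was. So the new design is a lottery design with smaller $z$, a contradiction.
\end{proof}

\subsection{An averaging inequality}
Fix an integer $q\ge2$, and put
\[r=q+1,\qquad v=q^2+q+1,\qquad c=q/r.\]
Define
\[U=U(x)=\sum_f(2r-|f|)x_f=2rT-D.\]
Let $U(\E)$ be its maximum over all fractional matchings of $\E$. A \emph{basic optimum} is a basic $x$ attaining this maximum. It gives no weight to edges larger than $2r$. For every $x$ and $W$ we have
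\begin{equation}\label{delete}U(x)\le U_W+U(\E-W).\end{equation}
If $W$ is a union of $i$ disjoint edges, then also $\nu(\E-W)\le\nu(\E)-i$.

For an integer $d=r+t$ with $1\le d\le 2r$, let
\begin{align*}
Q_d(\xi)&=(d-1)(2r-d)\xi^2-\big(d(2r-d)-v\big)\xi+c(1-d\xi)\\
&=(qr+t-t^2)\xi^2-(2q+ct-t^2)\xi+c.
\end{align*}

\begin{lemma}\label{average}
Every basic optimum satisfies
\[\sum_f x_f(v-U_f)\ \ge\sum_{f\in\supp x}Q_{|f|}(x_f).\]
Moreover $Q_r(\xi)=qr(\xi-1/r)^2$, and $Q_d(\xi)>0$ for all $\xi\ge0$ if $d\ne r$.
\end{lemma}
\begin{proof}
Write $w_f=2r-|f|$. Then
\[U_f\le\sum_{a\in f}\sum_{e\ni a}w_ex_e-(|f|-1)w_fx_f.\]
Multiply by $x_f$ and sum over $f$. As all loads are at most $1$, we get
\[\sum_f x_fU_f\le\sum_f|f|w_fx_f-\sum_f(|f|-1)w_fx_f^2.\]
Together with \eqref{basic}, this gives the stated inequality.

The formula for $Q_r$ is immediate. If $t\ne0$, put $s=t^2-ct>0$. The leading coefficient of $Q_d$ is non-negative, so $Q_d(\xi)\ge c$ when $s\ge2q$. When $s<2q$, the discriminant is
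\[-s(4q-s)+4c(t^2-t)<-2qs+4s\le0.\qedhere\]
\end{proof}

\begin{prop}\label{linear}
Every fractional matching satisfies $U(x)\le v\,\nu(\E)$. If equality holds, then $\supp x$ consists of the lines of $\nu(\E)$ disjoint projective planes of order $q$, each line having weight $1/r$.
\end{prop}
\begin{proof}
Write $\nu=\nu(\E)$ and let $x\neq0$ be a basic optimum. By Lemma~\ref{average}, some edge has $U_f\le v$. The inequality follows from \eqref{delete} and induction on $\nu$.

Suppose that $U(x)=v\nu$. Then \eqref{delete} gives $U_f\ge v$ for all $f$. By Lemma~\ref{average}, every $f\in\supp x$ therefore has $|f|=r$, $x_f=1/r$ and $U_f=v$. So $f$ meets exactly $r(r-1)$ other edges of the support. Each of its nodes thus lies on $r$ edges of the support, and no other such edge meets $f$ twice.

If two disjoint edges of the support both met a third, deleting their union would give $U(x)\le(2v-1)+v(\nu-2)$. Hence meeting is an equivalence relation on the support. Each class is a projective plane of order $q$, and there are $\nu$ classes.

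Now let $f$ be an edge in the support of another basic optimum. It meets every line of one of these planes, since otherwise there are $\nu+1$ disjoint edges. A set of $q+1$ nodes meeting all lines of a plane of order $q$ is a line. So the basic optimum is unique, and is therefore the only optimum.
\end{proof}

\subsection{Short edges}
Call an edge \emph{short} if it has size at most $q$. We now show that short edges force a loss in Proposition~\ref{linear}, even when they carry no weight.

We begin with $q=2$, so that $U=\sum(6-|f|)x_f$ and $v=7$. Here a $1$-edge $e$ has $U_e\le5$. Hence
\begin{equation}\label{single}U(\E)\le7\nu(\E)-2\quad\text{if $\E$ has a $1$-edge.}\end{equation}

\begin{prop}\label{pairs}
Let $q=2$. Suppose that $\E$ has no $1$-edges, and let $G$ be the graph formed by its $2$-edges. Then
\[U(\E)\le7\nu(\E)-\nu(G).\]
\end{prop}
\begin{proof}
We use induction on $\nu(\E)$. By Proposition~\ref{linear} we may assume that $G$ has an edge. Let $x$ be a basic optimum.

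We first take a standard crown decomposition of $G$. Choose an independent set $B$ of $G$, with set of neighbours $A$, so that $|B|-|A|$ is as large as possible and, subject to that, $|B|$ is as small as possible. Let $R$ be the set of remaining nodes. Then:
\begin{enumerate}
\item[(a)] each non-empty $A'\subseteq A$ has more than $|A'|$ neighbours in $B$, since otherwise we could remove those neighbours from $B$;
\item[(b)] each independent $I\subseteq R$ has at least $|I|$ neighbours in $R$, since otherwise we could add $I$ to $B$.
\end{enumerate}
Every edge of $G$ meets $A$ or lies in $R$. By (a), it follows that $\nu(G)=|A|+\nu(G[R])$.

\smallskip\noindent\emph{Step 1: deleting a matching.}
Let $M$ be a non-empty matching in $G$ with node set $W$, and suppose that $A\setminus W$ can be matched into $B\setminus W$. Let $\alpha$ be the total weight of the $2$-edges inside $W$. Let $\beta$ be that of the $2$-edges from $W$ to $A\setminus W$, and $\gamma$ that of the other $2$-edges leaving $W$. Comparing $6-|f|$ with $3|f\cap W|$ for each edge $f$ meeting $W$ gives
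\[U_W\le6|M|-2\alpha+\beta+\gamma.\]

The term $\beta$ can be recovered. Restrict $x$ to $\E-W$. Each $a\in A\setminus W$ has lost $2$-edges of some total weight $\beta_a$, where $\sum\beta_a=\beta$. Regard the weights on the $2$-edges from $A\setminus W$ to $B\setminus W$ as a flow. Give each $a$ a supply equal to its present outflow plus $\beta_a$, and give each node of $B\setminus W$ capacity $1$. Each supply is at most $1$, so the assumed matching shows that a maximum flow exhausts all supplies. We can reach such a flow along augmenting paths, which never reduce the inflow at a node of $B\setminus W$.

This adds $4\beta$ to $U$. Only nodes of $B\setminus W$ can now be overloaded, by at most $\beta$ in total, and the $2$-edges alone overload none of them. We repair the overloads by removing weight at most $\beta$ from larger edges, at a cost of at most $3\beta$. Therefore
\[U(\E)\le U(\E-W)+6|M|-2\alpha+\gamma.\]
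By induction, we are done if we can choose such an $M$ with
\begin{equation}\label{goodM}\nu(G-W)\ge\nu(G)-|M|\qquad\text{and}\qquad\gamma\le2\alpha.\end{equation}

\smallskip\noindent\emph{Step 2: the case $R\ne\emptyset$.}
Apply (F1) to $G[R]$ to obtain $Z$. By (b), the one-node components of $G[R]-Z$ can be matched into $Z$. By (F2), we can therefore match $Z$ into distinct components so that all one-node components are used. Extend this matching to cover the used components completely. In each unused component, omit a uniformly random node and match the rest.

The result is a maximum matching $M$ of $G[R]$, and it is non-empty by (b). It misses any given node of $R$ with probability at most $1/3$. So each edge of $G[R]$ lies inside $W$ with probability at least $1/3$. Only edges of $G[R]$ contribute to $\gamma$, so $\gamma-2\alpha$ has non-positive expectation. Some choice of $M$ thus satisfies \eqref{goodM}.

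\smallskip\noindent\emph{Step 3: the case $R=\emptyset$.}
Now $\nu(G)=|A|$. Suppose that some $a\in A$ has at most three $2$-edges of positive weight going to $B$. Let $M$ consist of a heaviest $2$-edge from $a$ to $B$. By (a), Step 1 applies and \eqref{goodM} holds.

So assume that each $a\in A$ has at least four such edges. The positive-weight $2$-edges between $A$ and $B$ form a forest, because an even cycle would allow the basic $x$ to be perturbed in both directions. Hence each non-empty $A'\subseteq A$ has at least $3|A'|+1$ neighbours in $B$.

For $f\in\supp x$ put $\delta_f=\nu(G)-\nu(G-f)$. Call $f$ \emph{special} if $|f|\in\{5,6\}$, or if $f$ is a $4$-edge consisting of all the neighbours in $B$ of some $a\in A$. The deficiency form of Hall's theorem gives $\delta_f\le|f\cap A|+1$ for special $f$, and $\delta_f\le|f\cap A|$ for all other $f$. Thus
\[\sum_f x_f\delta_f\le|A|+\sum_{f\text{ special}}x_f.\]

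We compare this with Lemma~\ref{average}. Since
\[Q_2(\xi)=4\big(\xi-\tfrac14\big)^2-\tfrac13\xi+\tfrac5{12},\]
the $2$-edges from each $a\in A$ to $B$ contribute at least $\frac53-\frac13=\frac43$ to $\sum Q_{|f|}(x_f)$. Also
\begin{gather*}
Q_4(\xi)-\xi=6\xi^2-\tfrac{14}3\xi+\tfrac23\ge-\tfrac{13}{54},\\
Q_5(\xi)-\xi=Q_2(\xi)>0,\qquad Q_6(\xi)-\xi=2\xi+\tfrac23>0.
\end{gather*}
There are at most $|A|$ special $4$-edges, so
\[\sum_f x_f(7-U_f-\delta_f)\ge\big(\tfrac43-1-\tfrac{13}{54}\big)|A|>0.\]
Some edge therefore has $U_f<7-\delta_f$. Now \eqref{delete} and induction complete the proof.
\end{proof}

For general $q$ we need only the first unit of loss.

\begin{prop}\label{short}
For every $q\ge2$, a system with a short edge satisfies $U(\E)\le v\,\nu(\E)-1$.
\end{prop}
\begin{proof}
The case $q=2$ follows from \eqref{single} and Proposition~\ref{pairs}. Let $q\ge3$. Take a counterexample with $\nu(\E)$ minimal, and a basic optimum $x$.

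By \eqref{delete}, every edge $f$ has $U_f>v-1=qr$. By minimality, $U_f>v$ if $f$ is disjoint from a short edge. Put $\sigma=\sum_{f\text{ short}}(r-|f|)x_f$, so that $U_e\le rT_e+\sigma$ for every edge $e$. Using Lemma~\ref{average}, we see that each short edge $e$ satisfies
\begin{equation}\label{two}\sum_{f\in\supp x}Q_{|f|}(x_f)\le T_e\qquad\text{and}\qquad\sigma>r(q-T_e).\end{equation}

Suppose first that some $e$ has $|e|\le q-1$. Then $T_e\le q-1$ and $\sigma>r$. For $1\le\tau\le q$ and $\xi>0$, the AM--GM inequality and the bound $\sqrt{1-u}\ge1-u$ on $[0,1]$ give
\begin{align*}
\frac{Q_{r-\tau}(\xi)}{\xi}&\ge2\sqrt{q^2-c(\tau+\tau^2)}-2q+c\tau+\tau^2\\
&\ge\tau\Big(\tau+c-\frac{2(1+\tau)}r\Big)\ge\frac{(2q-3)\tau}{r}.
\end{align*}
So the sum in \eqref{two} exceeds $2q-3\ge q-1$, a contradiction.

Hence all short edges have size $q$. Let $e$ be a heaviest one. By \eqref{Tf} and \eqref{two} we have $\sigma>(q^2-1)x_e$, so at least $q^2$ short edges have positive weight. Summing over $q^2$ of them,
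\[\sum\Big(Q_q(x_f)+\frac{q-1}{q^2}x_f-\frac1q\Big)\le T_e+(q-1)x_e-q\le0.\]
Each summand is a value of the polynomial
\[(q-1)(q+2)\xi^2-\Big(2q-2+\frac1{q^2r}\Big)\xi+\frac{q^2-q-1}{qr}.\]
Its discriminant is
\[\frac{4(q-1)}{q^2r}+\frac1{q^4r^2}-\frac{4(q-1)(q^2-2q-2)}{qr},\]
which is negative because $q^2-2q-2\ge1$. So every summand is positive, a contradiction.
\end{proof}

\section{Proof of the main theorem}

This section proves the lower bound; the matching designs are given in Section~\ref{configs}. We take $q=2$ throughout the section.

\subsection{The general case}

\begin{prop}\label{lines}
Let $x$ be a fractional matching of a system with $j$ nodes and $\nu\le m$, and put $N=\lceil6T\rceil$. Then
\[4N\le5j+21m\qquad\text{and}\qquad2N\le3j+9m.\]
If $j\le m+1$, then $T\le m$.
\end{prop}
\begin{proof}
Here we allow $m=0$, when all three claims are trivial. Deleting the node of a $1$-edge lets us reduce both $j$ and $m$ by $1$, and it reduces $T$ by at most $1$. By induction we may therefore assume that there are no $1$-edges. Then $T\le j/2$, which gives the last claim.

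Let $G$ be the graph of $2$-edges and put $t=\nu(G)$. Proposition~\ref{pairs} gives $6T-D\le7m-t$. Also $3T-D$ is at most the weight on $G$, which is at most $3t/2$ by (F3). Since $D\le j$, and since $j$, $m$ and $t$ are integers,
\[N\le j+7m-t,\qquad N\le2j+3t,\qquad N\le3j.\]
Three times the first inequality plus the second is $4N\le5j+21m$. Three times this plus twice the third is $14N\le21j+63m$.
\end{proof}

\subsection{The case of $7m-2$ tickets}

\begin{prop}\label{five}
If a system $\E$ has at most $7m-2$ nodes and $\nu(\E)\le m$, then every fractional matching has $T\le\frac{7m}3-\frac8{15}$.
\end{prop}
\begin{proof}
Suppose not. Weight can be moved from an edge to any edge that it contains, so we may assume that no edge contains another. Choose a basic $x$ maximising $T$, and discard the edges of weight zero. Then $|\E|\le D\le7m-2$.

Put $S=\sum(3-|f|)x_f=3T-D$, so that $U=3T+S$. Write $U=7m-1-\varepsilon$. Our bounds on $T$ and $D$ give
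\begin{equation}\label{eps}\varepsilon<\tfrac15,\qquad S>\tfrac25,\qquad S+\varepsilon<\tfrac35.\end{equation}
By \eqref{single} there is no $1$-edge. As $S>0$, the graph $G$ of $2$-edges is non-empty. Proposition~\ref{pairs} now gives $\nu(G)=1$ and $\varepsilon\ge0$. So $G$ is a star or a triangle.

Let $G$ have $g$ edges, of total weight $\ell$, and let $e=\{a,b\}$ be a heaviest one. Every edge of $G$ meets $e$. We have $\frac25<\ell\le\frac32$ and $S_e\le\ell\le gx_e$. Call an edge \emph{long} if it has size at least $4$. Then
\begin{equation}\label{long}\sum_{f\text{ long}}(|f|-3)x_f=\ell-S<\ell-\tfrac25\le\tfrac{11}{10}.\end{equation}
By \eqref{delete} and Propositions~\ref{linear} and~\ref{pairs},
\begin{equation}\label{Uf}U_f>\tfrac{29}5\ \text{ for all }f,\qquad U_f>\tfrac{34}5\ \text{ if $f$ misses an edge of }G.\end{equation}
On the other hand, \eqref{Tf} gives
\begin{equation}\label{Ue}U_e=3T_e+S_e\le6+(1-3/g)\ell.\end{equation}
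If $g\le2$, this is less than $29/5$. So $g\ge3$.

\smallskip\noindent\emph{Step 1: an estimate away from $e$.}
Let $\E'=\E-e$, and let $h$ be the number of edges meeting $e$, including $e$ itself. Put
\[\Lambda=27(2-T_e)-5S_e+2h-12\]
and
\[\Gamma=\begin{cases}0&\text{if $\E'$ has no long edge,}\\ 8\beta^2-6\beta+2&\text{if its only long edge is a $4$-edge, of weight $\beta$,}\\ 7/5&\text{otherwise.}\end{cases}\]
Note that
\begin{equation}\label{dich}\text{either }\ \Gamma=0\text{ and }S_e=S<\tfrac35,\quad\text{or }\ \Gamma\ge\tfrac78.\end{equation}
We claim that
\begin{equation}\label{key}\Lambda+\Gamma\le7\varepsilon<\tfrac75.\end{equation}

All sums in the proof of this claim run over $\E'$. Let $\tau_f$ be $0$, $1$ or $\frac32$ according as $|f|$ is $3$, $4$ or at least $5$. Put $z_f=(3-\tau_f)x_f$ and $\beta=\sum\tau_fx_f$, so that $\beta<\frac{11}{10}$ by \eqref{long}. By (F4) and the AM--GM inequality,
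\[14\sum z_f-49(m-1)\le\sum_{f\cap f'\ne\emptyset}z_fz_{f'}\le\sum(9-6\tau_f)x_fT_f+\beta^2.\]
The edges of $\E'$ contribute $7m-1-\varepsilon-U_e$ to $U$. Substituting \eqref{Tf} and rearranging, we obtain
\begin{equation}\label{ms}7(\varepsilon+U_e-6)\ge2\sum(|f|x_f-1)+\sum P_{|f|}(x_f)-\beta^2,\end{equation}
where
\begin{gather*}
P_3(\xi)=2(3\xi-1)^2,\qquad P_4(\xi)=(3\xi-1)^2+1,\\
P_d(\xi)=2+(5d-21)\xi\quad(d\ge5).
\end{gather*}

We check that $\sum P_{|f|}(x_f)-\beta^2\ge\Gamma$. This is clear in the first two cases of the definition of $\Gamma$. If the only long edge has size at least $5$ and weight $\xi$, the expression is at least $2+4\xi-\frac94\xi^2\ge2$. If the long edges are two $4$-edges, it is at least $\frac72\beta^2-6\beta+4\ge\frac{10}7$. In all other cases it is at least $3-\beta^2>\frac75$.

Finally, $|\E|\le D$ gives $\sum(|f|x_f-1)\ge h-D_e=h-3T_e+S_e$. Substituting this and $U_e=3T_e+S_e$ in \eqref{ms} proves \eqref{key}.

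\smallskip\noindent\emph{Step 2: we cannot have both $g=3$ and $\Lambda\ge\max\{0,\,5-5S_e\}$.}
Suppose that we do. Then $\Gamma<\frac75$, so one of the first two cases in its definition applies, and $S_e=S+\beta$. By \eqref{eps} and \eqref{key},
\[7\varepsilon>2+5\varepsilon-5\beta+\Gamma,\qquad\text{so}\qquad2-5\beta+\Gamma<\tfrac25.\]
Hence $\beta\neq0$ and $8\beta^2-11\beta+4<\frac25$, which forces $\beta>\frac{13}{25}$.

Let $f$ be the long edge of $\E'$. The edges of $\E'$ meeting $f$ contribute at most $3(4-3\beta)-\beta<\frac{34}5$ to $U$, and $U_e\le6$ by \eqref{Ue}. Deleting $e\cup f$ gives
\[U<6+\tfrac{34}5+7(m-2)=7m-\tfrac65,\]
contrary to \eqref{eps}.

\smallskip
For the remaining steps, let $h_a$ and $h_b$ count the edges of size at least $3$ through $a$ and $b$. No such edge contains both nodes. Let the loads at $a$ and $b$ be $1-s_a$ and $1-s_b$. Then
\[h=g+h_a+h_b,\qquad2-T_e=x_e+s_a+s_b.\]

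\smallskip\noindent\emph{Step 3: $G$ is not a star.}
Suppose that it is, with centre $a$. Then $\ell\le1$. If $h_a=0$ then $s_a=1-\ell$, so the quantity $\kappa=2h_a+27s_a$ is always at least $\min\{2,\,27(1-\ell)\}$. We have
\[\Lambda=27(x_e+s_b)-5S_e+2g+2h_b-12+\kappa.\]
If $h_b=0$, then $x_e+s_b=1$ and $\Lambda\ge16$. If $h_b\ge2$, then
\[\Lambda\ge(27/g-5)\ell+2g-8+\kappa.\]
This is at least $\min\{4\ell,\,25-23\ell\}>\frac85$ for $g=3$, at least $\frac74$ for $g=4$, and at least $2$ for $g\ge5$. All of these contradict \eqref{key}.

So $h_b=1$. Let $f\neq e$ be the other edge through $b$. If $f$ is long, then $x_f<\frac35$ by \eqref{long}. If $f$ is a $3$-edge, then $\frac{29}5<U_f\le10-6x_f$. In either case $x_e+s_b=1-x_f>\frac3{10}$.

If $g\ge4$ or $h_a\ge1$, it follows that $\Lambda>\frac{61}{10}-5S_e$. Since $S_e\le1$, both alternatives in \eqref{dich} then contradict \eqref{key}. So $g=3$ and $h_a=0$. But now
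\[\Lambda\ge9\ell-5S_e-4+27(1-\ell)\ge5-5S_e\ge0,\]
which Step 2 excludes.

\smallskip\noindent\emph{Step 4: $G$ is not a triangle.}
Suppose that it is. If $h_a+h_b\ge3$, then $\Lambda\ge4\ell>\frac85$, contrary to \eqref{key}. If $h_a=0$, then $s_a\ge1-2x_e$, so $2-T_e\ge\max\{x_e,1-x_e\}\ge\frac12$. Hence $\Lambda\ge\frac{15}2-5S_e\ge0$, which Step 2 excludes. The same argument applies to $b$.

So $h_a=h_b=1$, and
\[\Lambda=27(2-T_e)-5S_e-2\ge9\ell-5S_e-2.\]
If $\ell>\frac45$, both alternatives in \eqref{dich} contradict \eqref{key}. Therefore $\ell\le\frac45$.

Let $f$ be either of the two edges outside $G$ that meet $e$. If $f$ is long, then $x_f<\frac25$ by \eqref{long}. If $f$ is a $3$-edge, note that it contains only one node of the triangle. So it misses an edge of $G$, and $S_f\le1-x_f$. Then \eqref{Uf} gives $\frac{34}5<U_f\le10-7x_f$. In either case $x_f<\frac{16}{35}$. Thus $T_e<\frac45+\frac{32}{35}=\frac{12}7$, and
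\[\Lambda>\tfrac{54}7-4-2>\tfrac75.\]
This last contradiction completes the proof.
\end{proof}

Now take an $(n,k,p,2;j)$-lottery design in the range of the Main Theorem and apply Lemma~\ref{dual}. By Proposition~\ref{lines}, $j$ is at least
\[j_0=\max\big\{\lceil(2N-9m)/3\rceil,\ \lceil(4N-21m)/5\rceil\big\}.\]
If $N=6m+1$, then $j_0=m+1$, and the last part of Proposition~\ref{lines} excludes $j=j_0$. In the other case with $\eta=1$ we have $N=14m-3$ and $j_0=7m-2$, and Proposition~\ref{five} excludes $j=j_0$. This proves the lower bound.

\section{Configurations for minimal lottery designs}\label{configs}

We use five covering designs with block size $6$, keeping their labels from \cite{CS}.

\begin{center}
\begin{tabular}{|c|c|c|l|}\hline
 & Vertices & Blocks & Description\\\hline
\textbf{A} & 6 & 1 & a single block\\
\textbf{C} & 9 & 3 & a triangle, blown up by $3$\\
\textbf{D} & 10 & 4 & the triples $123,124,125,345$, blown up by $2$\\
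\textbf{F} & 12 & 6 & the graph $K_4$, blown up by $3$\\
\textbf{E} & 14 & 7 & the Fano plane, blown up by $2$\\\hline
\end{tabular}
\end{center}

Suppose that $m\le j\le3m$ and $j\ne m+1$. Write $j=m+2s+i$ with $i\in\{0,1\}$. Take $s$ copies of \textbf{C} and $m-s$ of \textbf{A}. If $i=1$, change one \textbf{C} to \textbf{D}. This uses $j$ blocks and has $\lfloor(3j+9m)/2\rfloor$ vertices.

Suppose that $3m\le j\le7m$ and $j\ne7m-2$. Write $j=3m+4s+i$ with $0\le i\le3$. Take $s$ copies of \textbf{E} and $m-s$ of \textbf{C}. If $i\le2$, change $i$ copies of \textbf{C} to \textbf{D}. If $i=3$, change one \textbf{C} to \textbf{F}. This uses $j$ blocks and has $\lfloor(5j+21m)/4\rfloor$ vertices.

Let $6\mid k$. Blow these designs up by $k/6$ and shrink them as in \S\ref{upper}. This attains $j_0+\eta$ in every case except that where $N=14m-3$ and $\eta=0$. In that case
\[n\le 7k(m-1)/3+\lfloor9k/5\rfloor.\]
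Here we use $m-1$ blown-up copies of \textbf{E} and the following covering with five blocks (compare \cite{Mills}). Put $u=\lceil k/5\rceil$. Take disjoint sets $Y_1,\dots,Y_5$ with
\[|Y_1|=|Y_2|=u,\quad|Y_3|=k-2u,\quad|Y_4|+|Y_5|=k-u,\quad|Y_4|,|Y_5|\le2u.\]
The unions indexed by $123$, $145$, $245$, $34$ and $35$ have size at most $k$. They cover all pairs of the $2k-u=\lfloor9k/5\rfloor$ vertices. Padding them to size $k$ completes the proof of the Main Theorem and of Corollary~\ref{cor}.

\begin{proof}[Proof of Theorem~\ref{planes}]
(i) By Lemma~\ref{dual} there is a fractional matching with $rT=y$ and $D\le L$. Proposition~\ref{linear} gives $2y-L\le J$. If $L<y$, then $D<rT$, so there is a short edge. Proposition~\ref{short} then gives $2y-L\le J-1$.

(ii) Take $m$ projective planes of order $q$, each blown up by $k/r$. They give a design with $J$ blocks and $y=J$. Replacing one of them by an affine plane of order $q$, blown up by $k/q$, gives a design with $J-1$ blocks and $y=J-1$. Thus $L\le J$ for $y\le J$, and $L\le J-1$ for $y\le J-1$. The required lower bounds follow from (i).

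(iii) Suppose that $z$ vertices have degree zero. The dual system has $\nu\le m-z$ and $U\ge J-2rz/k\ge J-rz$. Since $r<v$, Proposition~\ref{linear} forces $z=0$ and holds with equality. The stars therefore form $m$ disjoint projective planes, and each star belongs to $k/r$ vertices. As the dual of a projective plane is a projective plane, the claim follows.
\end{proof}

\section{Conclusion}

Up to the Fano plane, the lottery problem for pairs is now solved for all draw sizes and all ticket sizes divisible by six. The configurations found for tickets of size six remain optimal after blowing up, with one addition: a covering with five blocks is needed when there are $7(p-1)-2$ tickets. For other ticket sizes the lower bound still holds, but we do not claim that it is attained.

Beyond the Fano plane, Theorem~\ref{planes} gives exact values only near unions of planes of a single order. A natural next step would be a version of Proposition~\ref{pairs} for $q\ge3$, with one unit of loss for each member of a largest family of disjoint short edges. Our proof for $q=2$ relies on the structure of matchings in graphs, so this would need a new idea.

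\end{document}
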